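# Class-Independent Preference-Based Teaching: Tight Bounds for Local Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-based machine teaching, the learner moves to her most preferred consistent hypothesis after each example. Mansouri et al. (NeurIPS 2019) showed that *local* preferences, which depend only on her current hypothesis, can teach any class with a number of examples quadratic in its VC dimension. There, the preference function is designed after the class is known. We determine what is possible when it is fixed beforehand, as a distance between hypotheses would be. For classes of $m$ hypotheses, the answer is $\Theta(\sqrt m)$. On a sufficiently large domain, every local preference function needs $\sqrt m/6$ examples on some class of VC dimension at most two. This remains true if the teacher may switch among a bounded number of preference functions. Conversely, the Hamming distance teaches every class with at most $12\sqrt m$ examples, and every class of VC dimension one with a single example. Under the same requirement, batch models need $m-1$ examples, while general sequential models need at most $\lceil\log_2 m\rceil$.

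## 1 Introduction

Machine teaching asks how many well-chosen labeled examples are needed to lead a learner to a target hypothesis [1]. The answer depends on the model of the learner, and a recurring goal is to bound it in terms of the VC dimension (VCD) of the class. For the recursive and preference-based batch models [2, 3], and hence for the non-clashing model [4], $O(\mathrm{VCD}^2)$ examples suffice [5]. This bound was recently shown to be tight [6, 7, 8]. In sequential models, the teacher can also exploit how the learner moves from one hypothesis to the next [9, 10].

Mansouri, Chen, Vartanian, Zhu and Singla [11] described both kinds of model through families of preference functions. They bounded the teaching complexity by $O(\mathrm{VCD}^2)$ for the local preferences of [10], and by $O(\mathrm{VCD})$ for preferences that also depend on the version space. In these bounds, the preference function is built for the class at hand. Yet the local preference that they use for the Warmuth class is the Hamming distance, whose definition mentions no class at all. Such a preference describes a learner whose habits were formed before the task was chosen.

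In this paper, we ask whether the bounds of [11] can be improved so that one preference function serves all classes. Our main results, for classes of at most $m$ hypotheses, are the following.

- Every class-independent local preference function needs $\Omega(\sqrt m)$ examples on some class of VCD at most two, although a preference designed for that class needs only two. Thus no bound in terms of VCD is possible (§5.2).
- The Hamming distance teaches every class with $O(\sqrt m)$ examples, so it is optimal in the worst case up to a constant factor. It needs one example when the VCD is one (§5.3).
- The batch families are quadratically worse than the local family (§4), and the largest sequential family is exponentially better (§5.1).

Table 1 summarizes these findings. To our knowledge, the only general upper bound previously available for the Hamming distance was the trivial $m-1$. Lower bounds inherited from the class-dependent setting cannot exceed the recursive teaching dimension, which is at most $\log_2 m$ and is bounded by a constant at VCD two.

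| Family | $\Sigma_{\sf const}$ | $\Sigma_{\sf global}$ | $\Sigma_{\sf gvs}$ | $\Sigma_{\sf local}$ | $\Sigma_{\sf lvs}$ |
|---|---|---|---|---|---|
| Chosen for the class [11] | – | $O(\mathrm{VCD}^2)$ | $O(\mathrm{VCD}^2)$ | $O(\mathrm{VCD}^2)$ | $O(\mathrm{VCD})$ |
| Chosen before the class | $m-1$ | $m-1$ | $m-1$ | $\Theta(\sqrt m)$ | $\le\lceil\log_2 m\rceil$ |
| VCD of the hard classes | 1 | 1 | 1 | 2 | – |

*Table 1: Worst-case teaching complexity. The last two rows are proved here.*

The lower bound uses Ramsey theory to make an arbitrary learner behave uniformly on part of the domain, an approach used for private learning in [12]. The fact that a single linear order becomes lexicographic on a suitable subcube goes back to Nešetřil, Prömel, Rödl and Voigt [13]. We prove a variant for orders indexed by the current hypothesis, and then construct one class that is hard for all the resulting learners.

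## 2 The Teaching Model

We use the model of [11].

**The teaching domain.** The instances are $[n]=\{1,\dots,n\}$, and a hypothesis is a word in $\{0,1\}^n$. A class $\mathcal H\subseteq\{0,1\}^n$ contains the target $h^\star$. Examples are labeled by $h^\star$, so we identify an example with its instance. The version space consists of the members of $\mathcal H$ consistent with the examples received. A set of instances is shattered if $\mathcal H$ realizes all its labelings, and the VCD is the largest size of such a set.

**Learner's preference function.** A learner with current hypothesis $h$ and version space $V$ assigns a real value $\sigma(h';V,h)$ to each candidate $h'$. Smaller values are preferred. The function is *collusion-free* if, once a hypothesis is adopted as the unique minimizer, it remains the unique minimizer after any further examples consistent with it.

The five families consist of collusion-free functions. Those in $\Sigma_{\sf const}$ are constant. Those in $\Sigma_{\sf global}$ depend only on $h'$, those in $\Sigma_{\sf gvs}$ on $(h',V)$, and those in $\Sigma_{\sf local}$ on $(h',h)$. Those in $\Sigma_{\sf lvs}$ may depend on all three arguments.

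**Interaction protocol.** The learner starts at $h_0\in\mathcal H$. In round $j\ge1$ she receives an example, forms the version space $V_j$, and announces
$$h_j\in\arg\min_{h'\in V_j}\sigma(h';V_j,h_{j-1}).$$
Ties are broken adversarially. Teaching ends when $h_j=h^\star$.

## 3 The Complexity of Class-Independent Teaching

### 3.1 Teaching Dimension for a Fixed Class

Let $\mathrm{TD}_{\mathcal H,h_0}(\sigma)$ be the least $k$ such that, for every target in $\mathcal H$, the teacher can force teaching to end within $k$ rounds.

The recursive formula in [11] asks that the target be the unique minimizer in the last round. It gives a value at least as large, and the same value for learners who always keep a consistent hypothesis. Our sequential upper bounds use such learners, and our batch upper bound isolates the target. All our results therefore hold under both conventions.

### 3.2 Teaching Dimension for a Preference Fixed in Advance

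A *class-independent* member of a family $\Sigma$ is a function $\sigma$, defined for all hypotheses and version spaces in $\{0,1\}^n$, whose restriction to every class belongs to $\Sigma$. We study
$$\mathrm U_\Sigma(m)=\sup_n\ \min_\sigma\ \max_{\substack{\mathcal H\subseteq\{0,1\}^n\\|\mathcal H|\le m}}\ \max_{h_0\in\mathcal H}\ \mathrm{TD}_{\mathcal H,h_0}(\sigma),$$
where $\sigma$ ranges over these functions. The change from [11] is that $\sigma$ is chosen before $\mathcal H$ and $h_0$. The teacher still knows the class and the preference function, and the learner still chooses from the version space.

## 4 Class-Independent Batch Models

Batch models lose all their advantage under this change. The proof adapts the edge count used for the powerset in [4, 11].

**Theorem 1.** *Let $m\ge2$. For each of $\Sigma_{\sf const}$, $\Sigma_{\sf global}$ and $\Sigma_{\sf gvs}$, we have $\mathrm U_\Sigma(m)=m-1$. The lower bound is attained on classes of VCD one.*

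**Proof.** Any target can be isolated with $m-1$ examples. For the lower bound, it suffices to treat the largest family, $\Sigma_{\sf gvs}$.

Take $n=2m-2$. Say that $p$ *wins* an edge $\{p,p'\}$ of the cube if it is the unique minimizer in the version space $\{p,p'\}$. Each edge has at most one winner, so some $h^\star$ fails to win at least $m-1$ of its edges. Let $\mathcal H$ consist of $h^\star$ and the other endpoints of $m-1$ such edges. This class has VCD one.

Suppose that $h^\star$ is the unique minimizer while a neighbor $p$ is still consistent. Further examples reduce the version space to $\{h^\star,p\}$. By collusion-freeness $h^\star$ then wins this edge, a contradiction. So the learner can avoid $h^\star$ until every neighbor is removed, and each example removes at most one. ∎

## 5 Class-Independent Sequential Models

### 5.1 Complexity Results

Our lower bound holds even if the teacher has a menu of preference functions, and even if these are not collusion-free.

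**Theorem 2.** *For all $m\ge6$ and $K\ge1$ there is an $n_0$ such that the following holds for $n\ge n_0$. Let $\sigma_1,\dots,\sigma_K$ be preference functions on $\{0,1\}^n$ that do not depend on the version space. Then there is a class $\mathcal H\subseteq\{0,1\}^n$ such that:*

1. *$|\mathcal H|\le m$, its VCD is at most two, and some global preference function teaches it with at most two examples.*
2. *From every $h_0\in\mathcal H$, some target requires more than $\sqrt m/6$ examples, even if the teacher chooses in each round which of $\sigma_1,\dots,\sigma_K$ the learner uses.*

For positive weights $w(1),\dots,w(n)$, define the weighted Hamming preference
$$\sigma_w(h';V,h)=\sum_{x:\,h'(x)\ne h(x)}w(x).$$
It is a class-independent member of $\Sigma_{\sf local}$, since a consistent current hypothesis is always the unique minimizer.

**Theorem 3.** *For all positive weights $w$, every class $\mathcal H$ and every $h_0\in\mathcal H$,*
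$$\mathrm{TD}_{\mathcal H,h_0}(\sigma_w)\le12\sqrt{|\mathcal H|}.$$
*If $\mathcal H$ has VCD at most one, then $\mathrm{TD}_{\mathcal H,h_0}(\sigma_w)=1$.*

Together, the two theorems give, for $m\ge6$,
$$\frac{\sqrt m}{6}<\mathrm U_{\Sigma_{\sf local}}(m)\le12\sqrt m.$$
They also show that two is the smallest VCD at which a growing lower bound is possible. Dependence on both the current hypothesis and the version space removes the polynomial cost, as we prove in Appendix B.

**Proposition 4.** *For $m\ge2$, we have $\mathrm U_{\Sigma_{\sf lvs}}(m)\le\lceil\log_2m\rceil$.*

### 5.2 The Lower Bound for Local Preferences

To prove Theorem 2, we introduce two definitions and two lemmas. For each $\kappa\in[K]$ and each current hypothesis $g$, refine the ranking given by $\sigma_\kappa$ to a linear order $\prec^\kappa_g$ on $\{0,1\}^n$, with preferred hypotheses first. The learner will break ties according to these orders.

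**Definition 1 (Embedding).** An *embedding* is an injective map $\iota:\{0,1\}^\ell\to\{0,1\}^n$ in which every output coordinate is a constant, an input coordinate, or the negation of one.

We call the input coordinates *positions*. An embedding preserves VCD. On its image, each example either reveals the target's value at one position or removes no hypothesis.

**Definition 2 (Signature).** Write three words $g,p,p'\in\{0,1\}^\ell$ as the rows of a matrix. Delete the constant columns, and every column that is equal or complementary to an earlier one. The remaining list of at most three columns is the *signature* of $(g,p,p')$.

**Lemma 5.** *Let $\ell\ge5$. If $n$ is large enough in terms of $\ell$ and $K$, there is an embedding $\iota$ such that, for each $\kappa$, whether $\iota(p)\prec^\kappa_{\iota(g)}\iota(p')$ depends only on the signature of $(g,p,p')$.*

This follows from the Graham–Rothschild theorem; the derivation is in Appendix A. Fix such an embedding, and identify words with their images. The next lemma shows that certain comparisons are decided at the first position where the two candidates differ.

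**Lemma 6.** *For each $\kappa$ there is a map $\phi_\kappa:\{0,1\}\to\{0,1\}$ with the following property. Suppose that $p$ and $p'$ first differ at position $y$, and that $g$ first differs from them at a position $x<y$. If $g(y)=0$ and $p(y)=\phi_\kappa(g(x))$, then $p\prec^\kappa_gp'$.*

**Proof.** Fix $\kappa$ and $\alpha\in\{0,1\}$, and write $\bar\alpha=1-\alpha$. Consider triples with first differences $x<y$ as in the statement, and with $g(x)=\alpha$, $g(y)=p(y)=0$ and $p'(y)=1$.

Their signatures begin with the columns $(\alpha,\bar\alpha,\bar\alpha)$ and $(0,0,1)$. There is either no third column, or a third column $(e,\bar e,e)$ with $e\in\{0,1\}$. Call these signatures $T_*$ and $T_e$. We show that they all give the same comparison.

Consider the following words, padded with zeros:
$$\begin{array}{c|ccccc}
g&\alpha&0&0&e&e\\
p_1&\bar\alpha&0&0&e&\bar e\\
p_2&\bar\alpha&1&0&\bar e&e\\
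p_3&\bar\alpha&1&1&e&\bar e
\end{array}$$
Both $(g,p_1,p_2)$ and $(g,p_2,p_3)$ have signature $T_e$, while $(g,p_1,p_3)$ has signature $T_*$. By transitivity of $\prec^\kappa_g$, the signature $T_*$ gives the same comparison as $T_e$. This holds for both values of $e$.

Set $\phi_\kappa(\alpha)=0$ if the common comparison favors the candidate with value $0$ at $y$, and set $\phi_\kappa(\alpha)=1$ otherwise. ∎

**Proof of Theorem 2.** We (i) construct a class whose hypotheses are arranged in levels, (ii) verify part 1, and (iii) show that the learner cannot skip a level that the examples have left intact.

*Step (i).* Let $q\ge1$ be the largest integer with $2(q^2+q+1)\le m$. Then
$$m<2(q^2+3q+3)\le4(q+1)^2.\tag{5.1}$$
Let
$$P=\{(a,b,s):0\le a<b\le q,\ s\in\{0,1\}\},$$
ordered by increasing $b$, and arbitrarily for equal $b$. For $0\le b\le q$, define the pairwise disjoint sets
$$Q_b=\{(b,c,1):b<c\le q\}.$$
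Write $f\oplus A$ for the word $f$ with the positions in $A$ flipped. We use the following words on $P$:
$$\tau(a,b,s)=s,\qquad \beta=\tau\oplus Q_0,\qquad d_y=\tau\oplus(\{y\}\cup Q_b)\quad\text{for }y=(a,b,s)\in P.$$
They have two properties.

- **(A)** The word $d_y$ first differs from $\tau$ at $y$.
- **(B)** For $b<c\le q$, the word $d_{(a,b,s)}$ is $0$ at both $(b,c,0)$ and $(b,c,1)$. The same holds for $\beta$ with $b=0$.

Our positions are a *selector*, followed by two blocks $B_0$ and $B_1$, each an ordered copy of $P$. Thus $\ell=1+2q(q+1)\ge5$, and we take $n_0$ from Lemma 5.

For $i\in\{0,1\}$ and $f\in\{\tau\}\cup\{d_y:y\in P\}$, let $[i,f]$ be the word with selector $i$, with $f$ on $B_i$, and with $\beta$ on $B_{1-i}$. Let $\mathcal H$ be the embedded image of these $2(q^2+q+1)\le m$ words.

*Step (ii).* The selector and a position of $B_i$ are not shattered, because $B_i$ is constant when the selector is $1-i$. Positions from different blocks are not shattered, because no hypothesis differs from $\beta$ in both blocks. A shattered triple would therefore lie in one block.

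Within a block, the sets on which hypotheses differ from $\tau$ are $\emptyset$, $Q_0$, and the sets $\{y\}\cup Q_b$ above. One of them would contain the whole triple, so two of its positions $y,y'$ would lie in the same $Q_b$. Only the set belonging to $d_y$ contains $y$ without $y'$. Shattering the triple requires two such sets. Hence the VCD is at most two.

For the global preference, rank the hypotheses $[i,\tau]$ first, and then the hypotheses $[i,d_y]$ by decreasing $y$. The selector teaches $[i,\tau]$. By (A), the selector together with position $y$ of $B_i$ teaches $[i,d_y]$.

*Step (iii).* Choose $i$ so that $h_0$ has selector $1-i$, and let $h^\star=[i,\tau]$. Assign *level* $0$ to the hypotheses with selector $1-i$, level $b$ to $[i,d_{(a,b,s)}]$, and level $\infty$ to $h^\star$.

**Claim.** *Let $g$ have level $b<c\le q$. For each $\kappa$, some hypothesis of level $c$ precedes all hypotheses of level greater than $c$ in the order $\prec^\kappa_g$.*

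Let $x$ be the first position at which $g$ differs from $h^\star$. Put $s=1-\phi_\kappa(g(x))$, let $y$ be position $(b,c,s)$ of $B_i$, and let $p=[i,d_y]$. Position $x$ is either the selector or, by (A), a position of $B_i$ with middle index $b$. Hence $x<y$.

Every $p'$ of level greater than $c$ agrees with $h^\star$ up to and including $y$. The word $p$ agrees with $h^\star$ before $y$, and $p(y)=1-s=\phi_\kappa(g(x))$. Finally, $g(y)=0$ by (B). Lemma 6 gives $p\prec^\kappa_gp'$, which proves the claim.

Now consider any run of $k\le q/3$ rounds. Say that an example revealing position $(a,b,s)$ of $B_i$ *touches* the integers $a$ and $b$. Other examples touch nothing. At least $q-2k\ge k$ integers in $[q]$ are untouched throughout the run. Choose $c_1<\dots<c_k$ among them, and put $c_0=0$.

A hypothesis of level $c\in[q]$ differs from $h^\star$ only at positions of $B_i$ of the form $(\cdot,c,\cdot)$ or $(c,\cdot,\cdot)$. So all hypotheses of levels $c_1,\dots,c_k$ remain consistent throughout the run.

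By induction, $h_j$ has level at most $c_j$. Indeed, $h_{j-1}$ has level at most $c_{j-1}<c_j$. Whichever order is used in round $j$, the claim provides a consistent hypothesis that precedes everything above level $c_j$.

The learner therefore does not reach $h^\star$ in this run. The number of examples required is at least $\lfloor q/3\rfloor+1\ge(q+1)/3$, which exceeds $\sqrt m/6$ by (5.1). ∎

### 5.3 The Upper Bound for the Hamming Distance

We show that a Hamming learner who can avoid the target for $k$ rounds must be able to visit $\Omega(k^2)$ hypotheses.

Fix $\mathcal H$, $w$ and $h^\star$. Let $E(g)=\{x:g(x)\ne h^\star(x)\}$ be the error set of $g$, and write $w(A)$ for the total weight of $A$. For $g,g'\ne h^\star$, write $g\to g'$ if $g'$ is at least as close to $g$ as $h^\star$ is. Expanding the two distances gives
$$g\to g'\iff w\big(E(g)\cap E(g')\big)\ge\tfrac12w\big(E(g')\big).\tag{5.2}$$

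Fix a deterministic rule for breaking ties, which may depend on the whole history. For a sequence $u$ of examples, let $L(u)$ be the learner's hypothesis after receiving $u$. Define the reachable set
$$R(u,k)=\{L(uv):v\text{ is a sequence of at most }k\text{ examples}\}.$$

**Lemma 7.** *If $h^\star\notin R(u,r)$ and $g=L(u)$, then $R(u,r)$ contains $r+1$ distinct hypotheses $g'$ with $g\to g'$.*

**Proof.** We build histories $u_0=u,u_1,\dots,u_r$, each extending the previous one by one example, and hypotheses $g_0=g,g_1,\dots,g_r$. Writing $f_j=L(u_j)$, we maintain two invariants:

- $E(f_j)\subseteq E(g)$.
- Each of $g_0,\dots,g_j$ either equals $f_j$ or is inconsistent with $u_j$.

Both hold for $j=0$, and $g\to g_0$.

For $j<r$, choose $x\in E(f_j)$ and put $g_{j+1}=L(u_jx)\in R(u,r)$. This hypothesis is consistent with $u_j$ and differs from $f_j$, so it is new. The learner chooses it while $h^\star$ is available, so $f_j\to g_{j+1}$. The first invariant and (5.2) then give $g\to g_{j+1}$.

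If $E(g_{j+1})\subseteq E(f_j)$, set $u_{j+1}=u_jx$. This removes $f_j$ and moves the learner to $g_{j+1}$. Otherwise, choose $y\in E(g_{j+1})\setminus E(f_j)$ and set $u_{j+1}=u_jy$. This removes $g_{j+1}$ and leaves the learner at $f_j$. In both cases the invariants are preserved. ∎

**Lemma 8.** *If $h^\star\notin R(u,k)$, then $k+1\le12\sqrt{|R(u,k)|}$.*

**Proof.** Put $S=R(u,k)$ and $N=|S|\ge1$. We use strong induction on $N$, for all $u$ and $k$ simultaneously.

Starting from $u$, repeatedly append an example that removes more than $\sqrt N/2$ still-consistent members of $S$, until no such example exists. This gives a history $u'$ after $a\le2\sqrt N$ additional examples. Put
$$r=\lfloor4\sqrt N\rfloor,\qquad k'=k-a-r.$$
If $k'<0$, then $k+1\le a+r\le6\sqrt N$, and we are done.

Otherwise, let $A=R(u',k')\subseteq S$. We count the pairs $(g,g')\in A\times S$ with $g\to g'$.

Each $g\in A$ equals $L(u'v)$ for some $|v|\le k'$, and $R(u'v,r)\subseteq S$. By Lemma 7, $g$ is the first entry of at least $r+1>4\sqrt N$ pairs.

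All members of $A$ are consistent with $u'$, so each instance lies in at most $\sqrt N/2$ of their error sets. Hence, for every $g'\in S$,
$$\sum_{g\in A}w\big(E(g)\cap E(g')\big)\le\frac{\sqrt N}{2}\,w\big(E(g')\big).$$
Since $w(E(g'))>0$, (5.2) shows that $g'$ is the second entry of at most $\sqrt N$ pairs.

The two counts give $|A|<N/4$. Applying the induction hypothesis to $R(u',k')$, we obtain
$$k+1=a+r+(k'+1)\le6\sqrt N+12\sqrt{N/4}=12\sqrt N.\qquad∎$$

**Proof of Theorem 3.** If $h^\star=h_0$, any one example suffices. Otherwise, let $D\le|\mathcal H|-1$ be the optimal number of examples for $h^\star$.

The first $D-1$ rounds form a finite game of perfect information in which the teacher cannot force a win. So there is a tie-breaking rule for which $h^\star\notin R(\emptyset,D-1)$. Lemma 8 gives $D\le12\sqrt{|\mathcal H|}$.

Now suppose that the VCD is at most one. We use the familiar nesting property of such classes (see, e.g., [14]). For each instance $x$ on which $h^\star$ and $h_0$ differ, let
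$$W_x=\{g\in\mathcal H:g(x)=h^\star(x)\}.$$
Any two of these sets are nested. Otherwise, a member of $W_x\setminus W_y$ and a member of $W_y\setminus W_x$, together with $h_0$ and $h^\star$, would shatter $\{x,y\}$.

The teacher gives an $x$ for which $W_x$ is smallest. Every remaining hypothesis then differs from $h_0$ wherever $h^\star$ does. Thus $h^\star$ is the unique nearest hypothesis. ∎

## 6 Discussion and Conclusion

The VCD bounds of [11] for batch and local preferences depend on designing the preference function for the class. Without that freedom, the batch, local and general sequential families have linear, square-root and at most logarithmic worst-case complexity. Within the local family, no function improves on the worst case of the Hamming distance by more than a constant factor.

In Theorem 2, $K$ may be any function of $m$. The lower bound therefore survives any amount of advice or learner memory that is bounded independently of $n$. Advice that grows with $n$ can defeat it: $O(m\log n+m^2)$ bits describe a set of instances distinguishing the class, together with an optimal global order on the resulting patterns.

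The main limitation of our lower bound is the enormous domain supplied by the Graham–Rothschild theorem. It rules out bounds that depend only on VCD, but it does not rule out a bound such as $O(\mathrm{VCD}\cdot\log n)$ for some class-independent local preference.

For the unweighted Hamming distance, a small domain already suffices. Consider the empty set and all two-element subsets of $[n]$. A learner starting at a pair can avoid the empty set until $n-1$ instances have been labeled, because replacing one element costs the same as dropping both. Whether every local preference has a hard class with $n$ polynomial in $m$ remains open. It would also be interesting to determine the complexity when preferences may depend on several previous hypotheses.

## A Supplementary Materials for §5.2: Proof of Lemma 5

A *$j$-parameter word* is a word over $\{0,1,\lambda_1,\dots,\lambda_j\}$ in which every $\lambda_i$ occurs, with first occurrences in increasing order of $i$. If $v$ has length $j$, then $z\circ v$ denotes the result of replacing each $\lambda_i$ in the $j$-parameter word $z$ by $v(i)$. This operation is associative.

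**Theorem (Graham–Rothschild [15]).** *For all $j\le M$ and $C$, the following holds for all sufficiently large $n$. For every $C$-coloring of the $j$-parameter words of length $n$, there is an $M$-parameter word $z$ of length $n$ such that $z\circ v$ has the same color for all $j$-parameter words $v$ of length $M$.*

**Proof of Lemma 5.** For $1\le j\le6$, color each $j$-parameter word $u$ of length $n$ by the table of truth values of
$$u\circ\pi\ \prec^\kappa_{u\circ\gamma}\ u\circ\pi'\qquad\big(\kappa\in[K],\ \ \gamma,\pi,\pi'\in\{0,1\}^j\big).$$
The number of colors is bounded in terms of $K$.

Apply the theorem successively for $j=1,\dots,6$, each time inside the parameter word found previously. By associativity, later applications preserve the conclusions of earlier ones. For $n$ large in terms of $\ell$ and $K$, we obtain a $2\ell$-parameter word $z$ such that, for each $j\le6$, the color of $z\circ v$ is the same for all $j$-parameter words $v$ of length $2\ell$.

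Let $\delta$ replace each bit $b$ of a word by the two bits $b,1-b$, and define $\iota(g)=z\circ\delta(g)$. This is an embedding.

Take a triple $(g,p,p')$. If its signature is empty, then $p=p'$ and the comparison is false. Otherwise, list the distinct nonconstant columns of $(\delta(g),\delta(p),\delta(p'))$ in order of first occurrence. This list is the signature with each column followed by its complement. Its length $j\le6$ and its three rows $\gamma,\pi,\pi'\in\{0,1\}^j$ therefore depend only on the signature.

In the doubled matrix, replace each constant column by its value, and each occurrence of the $i$th listed column by $\lambda_i$. This gives a $j$-parameter word $v$ with
$$\iota(g)=(z\circ v)\circ\gamma,\qquad \iota(p)=(z\circ v)\circ\pi,\qquad \iota(p')=(z\circ v)\circ\pi'.$$
The comparison in question is thus the entry $(\kappa,\gamma,\pi,\pi')$ of the color of $z\circ v$. That color does not depend on $v$. ∎

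## B Supplementary Materials for §5.1: Proof of Proposition 4

**Proof.** We use a halving rule. Given $V$ and $h$, the learner keeps $h$ if $h\in V$. Otherwise, she forms the set $W$ of members of $V$ sharing the longest prefix with $h$. She scans the instances in order, each time splitting the remaining set by its value there and keeping the larger part, with ties going to $0$. She chooses the one hypothesis that remains.

Give the chosen hypothesis preference value $0$, and all others value $1$. This function is class-independent. It is collusion-free because the learner always keeps a consistent hypothesis.

If $h^\star=h_0$, one example suffices. Otherwise, in round $j$ the teacher gives the first instance $x_j$ on which $h_{j-1}$ is wrong. The set $W_j$ formed by the learner then consists of the members of $V_j$ that agree with $h^\star$ on $\{1,\dots,x_j\}$. In particular, it contains $h^\star$.

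If $h_j\ne h^\star$, then $x_{j+1}>x_j$, and $W_{j+1}$ lies in the part discarded at $x_{j+1}$ during the scan of $W_j$. Hence $|W_{j+1}|\le|W_j|/2$. Since $|W_1|\le m-1$, a run of $k$ rounds satisfies $2^{k-1}\le m-1$. This gives $k\le\lceil\log_2m\rceil$. ∎
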